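\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Pk}{P_{\mathrm{mod}\,k}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Limits of Approximation for the (mod $k$)-closure and the Gomory-Chv\'atal Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Approximation for Cutting-Plane Closures}
\institute{}
\maketitle

\begin{abstract}
Brandl and Schulz approximate the optimum over the (mod $k$)-closure of a packing polytope, or of any system with positive right-hand sides, within a factor $1+\varepsilon$. Their scheme takes time $N^{O(k/\varepsilon)}$ on inputs of size $N$. We study how far it can be improved.

For set packing polytopes, the linear relaxation is within a factor $2$ of all these closures and of their intersection, the Gomory-Chv\'atal closure. We prove that every smaller constant factor is NP-hard to achieve for the Gomory-Chv\'atal closure. Under Gap-ETH, such a factor cannot be achieved for the (mod $k$)-closure in time $f(k)N^{o(k)}$. For weighted set covering and every fixed $t$, the approximation threshold of the $t$-th Gomory-Chv\'atal closure is exactly $t+1$, unless P $=$ NP. Both thresholds hold unconditionally for polynomial-size linear and semidefinite relaxations that contain the closure.

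For general integer matrices and fixed $k$, we also show that the exponent $O(1/\varepsilon)$ is optimal under Gap-ETH, and that any finite factor is NP-hard to achieve once right-hand sides may be zero.

\keywords{Integer Programming \and Gomory-Chv\'atal Cuts \and Mod-$k$ Cuts \and Hardness of Approximation \and Extended Formulations}
\end{abstract}

\section{Introduction}

Consider a polyhedron $P=\{x\in\mathbb{R}^n\colon Ax\le b\}$ with integer data, and write $P_I$ for its integer hull. Every vector $\lambda\ge0$ with $\lambda^TA$ integer yields a Gomory-Chv\'atal cut $\lambda^TAx\le\lfloor\lambda^Tb\rfloor$ \cite{Gomory,Chvatal}. The points that satisfy all of these cuts form the closure $P'$. Its iterates are $P^{(0)}=P$ and $P^{(t)}=(P^{(t-1)})'$. Adding to $P$ only the cuts with multipliers in $\{0,\frac1k,\dots,\frac{k-1}k\}$ gives the (mod $k$)-closure $\Pk$ of Caprara, Fischetti, and Letchford \cite{CFL}. The case $k=2$ is the $\{0,\frac12\}$-closure of Caprara and Fischetti \cite{CF}, and $P'=\bigcap_k\Pk$.

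Exact optimization is NP-hard over the $\{0,\frac12\}$-closure \cite{CF} and, as Eisenbrand \cite{Eisenbrand} showed, over $P'$. Hardness persists in the unit cube \cite{LPS,CLL,BruggerSchulz}. Eisenbrand, Fiorini, Rohwedder, and Wei \cite{EFRW} recently extended it to the Gomory-Chv\'atal closure of packing polytopes. This leads to the following problem.

\medskip
\noindent\textbf{Approximating a closure $K$ within a factor $\rho\ge1$.} Given the system that defines $P$ and a linear objective with optimal value $z^*\ge0$ over $K$, return a number in $[z^*,\rho z^*]$ when maximizing, or in $[z^*/\rho,z^*]$ when minimizing.
\medskip

Brandl and Schulz \cite{BS} solve this problem for $K=\Pk$ and $\rho=1+\varepsilon$, provided that $b>0$ or that $P$ is a packing polytope. They list all cuts with right-hand side $O(1/\varepsilon)$. Each of them combines $O(k/\varepsilon)$ rows with positive right-hand side, so the running time is $N^{O(k/\varepsilon)}$, where $N$ is the input size. They leave open how to handle many zero right-hand sides.

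Several results suggest that the bound on the denominator might be dispensable. Call $\{x\ge0\colon Ax\le\one\}$ a \emph{set packing polytope} if $A$ is a 0/1 matrix without zero columns, and $\{x\in[0,1]^n\colon Ax\ge\one\}$ a \emph{set covering polytope} if $A$ is a 0/1 matrix without zero rows. For set covering and fixed $t$ and $\varepsilon$, Bienstock and Zuckerberg \cite{BZ} constructed a polynomial-size relaxation that is at least as strong as $P^{(t)}$, up to a factor $1+\varepsilon$. Simpler constructions are due to Mastrolilli \cite{Mastrolilli} and to Fiorini, Huynh, and Weltge \cite{FHW}. For packing, Mastrolilli \cite{Mastrolilli} obtained the same guarantee with a semidefinite program, and Eisenbrand et al.\ \cite{EFRW} with a linear one.

These guarantees are one-sided, however. The relaxations contain $P_I$, but they need not contain the closure, so they do not tell us what bound the cuts themselves provide. The hardness results above concern exact optimization and do not exclude an approximation scheme for this bound. We show that, in the worst case, the value of the linear relaxation is already the best estimate.

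Our first result is for set packing. Here $\frac12P\subseteq P'\subseteq\Pk\subseteq P$ (see, e.g., \cite{Bodur,EFRW}), so linear programming achieves the factor $2$. By Gap-ETH we mean the hypothesis that, for some $\eta>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates an $\eta$-fraction of the clauses.

\begin{theorem}\label{thm:pack}
Fix $\rho<2$, and consider maximizing $\one^Tx$ for set packing polytopes.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $P'$ within $\rho$.
\item[(b)] Under Gap-ETH, $\Pk$ cannot be approximated within $\rho$ in time $f(k)N^{o(k)}$, for any function $f$.
\end{enumerate}
\end{theorem}

Thus, under Gap-ETH, an exponent linear in $k$, which buys every factor $1+\varepsilon$ in \cite{BS}, is needed even for the factor $1.99$. For set covering, we find the threshold at every rank.

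\begin{theorem}\label{thm:cover}
Fix $t\ge1$, and consider minimizing a non-negative objective for set covering polytopes. The linear relaxation approximates $P^{(t)}$ within $t+1$. For every fixed $\rho<t+1$, it is NP-hard to approximate $P^{(t)}$ within $\rho$.
\end{theorem}

The same constructions show, without complexity assumptions, that the relaxations of \cite{BZ,Mastrolilli,FHW,EFRW} cannot be modified to contain the closure. Call a convex set $Q\supseteq K$ a \emph{$\rho$-relaxation} of $K$ if $Q\subseteq\rho K$ in the packing case, and if $\min_Kc^Tx\le\rho\inf_Qc^Tx$ for all $c\ge0$ in the covering case.

\begin{theorem}\label{thm:xc}
For every fixed $\rho<2$, there are set packing polytopes of arbitrarily large size $N$ such that every $\rho$-relaxation of $P'$ has linear extension complexity $2^{N^{\Omega(1)}}$ and semidefinite extension complexity $N^{\Omega(\log N/\log\log N)}$. The same holds for $P^{(t)}$ and set covering polytopes, for all fixed $t\ge1$ and $\rho<t+1$.
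\end{theorem}

Finally, two short reductions show that the remaining restrictions in \cite{BS} are necessary. Part (a) below is an algorithmic counterpart of Sinha's lower bound for linear programs that approximate the matching polytope \cite{Sinha}.

\begin{theorem}\label{thm:fixed}
Fix $k\ge2$, and consider maximizing over $\Pk$ for polytopes $P=\{x\colon Ax\le b\}$, where the integer matrix $A$ may have entries of both signs.
\begin{enumerate}
\item[(a)] Under Gap-ETH, no algorithm achieves the factor $1+\varepsilon$ in time $f(\varepsilon)N^{o(1/\varepsilon)}$ for all systems with $b>0$, for any function $f$.
\item[(b)] For systems with $b\ge0$, it is NP-hard to decide whether the optimal value is zero, and hence to achieve any finite factor.
\end{enumerate}
\end{theorem}

Our proofs borrow from work on hardness of approximation. The packing construction uses pairs of almost opposite inequalities, noise, and anti-concentration. These ideas come from hardness results for learning halfspaces \cite{GR,FGKP,FGRW}. Here they have to work for a 0/1 matrix, for cuts with every right-hand side, and for optimization rather than separation. The covering construction builds on the inequalities of Balas and Ng \cite{BalasNg} and resembles red-blue set cover \cite{RedBlue}. In both, we average over a random family of solutions, as Feige and Kilian \cite{FK} did for the chromatic number.

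\section{Lower bounds for set packing and set covering polytopes}

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$. Both reductions start from a form of label cover.

An \emph{agreement system} consists of $d$ vertices $w$ with non-empty finite label sets $\Sigma_w$, a finite set $\Gamma$, and a list $E$ of constraints. A constraint $e$ consists of an ordered pair $(u,v)$ of distinct vertices and two maps $\pi_e\colon\Sigma_u\to\Gamma$ and $\pi'_e\colon\Sigma_v\to\Gamma$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\pi'_e(\sigma(v))$. For a probability distribution $p$ on $E$, let $\val(p)$ be the largest total probability of the constraints satisfied by one labeling.

We use the following result of Manurangsi. It is his lower bound for label cover with right degree two, with each right vertex read as a constraint between its two neighbors.

\begin{lemma}[\cite{Manurangsi}]\label{lem:gapeth}
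Assume Gap-ETH and fix $\delta>0$. No algorithm with running time $f(d)N^{o(d)}$ distinguishes satisfiable agreement systems with $d$ vertices and size $N$ from those in which the uniform distribution $p$ has $\val(p)\le\delta$.
\end{lemma}

We also need a specific system $G(\ell,r)$. A \emph{clause} is a disjunction of three literals over variables $z_1,\dots,z_\ell$, and a \emph{formula} $\varphi$ is a non-empty list of clauses. Let $\varphi(z)$ be the fraction of its clauses that $z$ satisfies, and let $\Phi_\ell$ be the set of formulas with $\max_z\varphi(z)\le\frac9{10}$. By H\aa stad's theorem \cite{Hastad}, it is NP-hard to distinguish satisfiable formulas from those in $\Phi_\ell$.

Substitute $z_i=y_0\oplus y_i$, with new bits $y_0,\dots,y_\ell$. The \emph{scope} of a clause consists of $0$ and the indices of its variables. The vertex set of $G(\ell,r)$ is $U\cup V$, where $U$ is the set of all $r$-tuples of clauses and $V=\{0,\dots,\ell\}^r$. A label of $u=(C_1,\dots,C_r)$ specifies, separately for each $i$, values of the bits in the scope of $C_i$ that satisfy $C_i$. Every $v\in V$ has the label set $\Gamma=\{0,1\}^r$. There is a constraint $e=(u,v)$ whenever $v_i$ lies in the scope of $C_i$ for all $i$. The map $\pi_e$ reads bit $v_i$ from the $i$-th assignment, for each $i$, and $\pi'_e$ is the identity.

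For fixed $r$, this system has size polynomial in $\ell$. It does not depend on a formula. A formula $\varphi$ only defines a distribution $p_\varphi$ on the constraints: draw $r$ clauses of $\varphi$ and one index from each scope, uniformly and independently. We denote the marginals on $U$ and $V$ by $p_\varphi$ as well. If $U_z$ is the set of tuples all of whose clauses are satisfied by $z$, then $p_\varphi(U_z)=\varphi(z)^r$.

\begin{lemma}\label{lem:game}
\begin{enumerate}
\item[(a)] For every $z$, there is a random labeling of $G(\ell,r)$ that always satisfies all constraints at vertices of $U_z$ and gives each $v\in V$ a uniformly distributed label.
\item[(b)] For every $\delta>0$, there is an $r\ge10$ such that $\val(p_\varphi)\le\delta$ for all $\ell$ and all $\varphi\in\Phi_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $y_0$ uniformly and independently in each of the $r$ coordinates, and set $y_i=z_i\oplus y_0$ in that coordinate. These bits define the labels of $U_z\cup V$. Label the other vertices arbitrarily.

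For (b), first let $r=1$. The labels of $V$ define an assignment $z$, which violates at least a tenth of the clauses. Every label of such a clause violates one of its at most four constraints. Hence $\val(p_\varphi)\le\frac{39}{40}$. For general $r$, we have the $r$-fold parallel repetition of this game. By Raz's theorem \cite{Raz}, its value decreases exponentially in $r$, at a rate that depends only on the bound $\frac{39}{40}$ and on the number of labels for $r=1$, which is at most $16$. \qed
\end{proof}

\subsection{Set packing}

For a set packing polytope, all closures refer to the system $Ax\le\one$, $-x\le0$. The non-negativity constraints serve to round coefficients down, so
\begin{equation}\label{eq:closure}
P'=\{x\ge0\colon\lfloor\lambda^TA\rfloor x\le\lfloor\lambda^T\one\rfloor\text{ for all }\lambda\ge0\}.
\end{equation}
If all entries of $\lambda$ lie in $\{0,\frac1k\}$, the corresponding inequality is valid for $\Pk$.

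The rows of our matrix stand for labels. The columns come in pairs that are complementary, except in a few rows where both have a one. Multipliers of total weight less than $2$ can give coefficient one to both columns only if their weight splits almost evenly between them. We insert random bits that make such a split unlikely unless their contributions cancel. They do cancel when the multipliers encode two labels that satisfy a constraint. Some \emph{noisy} rows destroy the cancellation when the weight is spread over many labels.

Let $q\ge2$ be a power of two, and define the constants
\[
\tau=\frac1{8q^3},\quad R=\frac{8q^2}{\tau},\quad\delta=\frac\tau R,\quad
\kappa=\frac{\tau}{4(R+1)},\quad h=2+\frac{4q^4}{\kappa^2},\quad L=qh.
\]
Take any agreement system with $d$ vertices. Let $H$ be a pairwise independent family of at most $R^2|\Gamma|$ maps $g\colon\Gamma\to[R]$, with each value $g(\gamma)$ uniformly distributed. Affine maps over the field with $R$ elements provide such a family.

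The matrix $A$ has a row $(w,i,a,\chi)$ for every vertex $w$, \emph{position} $i\in[2L]$, label $a\in\Sigma_w$, and \emph{color} $\chi\in[q]$. A \emph{test} is a tuple $\omega=(e,g,j,\xi,\zeta)$ with
\[
e\in E,\quad g\in H,\quad j\in[L],\quad\xi\in\{0,1\}^{[R]\times[2L]},\quad\zeta\in\{0,1\}^{2L}.
\]
Let $(u,v)$ be the vertices of $e$, and put $J=\{2j-1,2j\}$. A row $(u,i,a,\chi)$ is \emph{noisy} if $g(\pi_e(a))\equiv\chi\pmod q$. Each test contributes two columns, $A^+_\omega$ and $A^-_\omega$. The entry of $A^+_\omega$ in row $(w,i,a,\chi)$ is
\[
\begin{cases}
1&\text{if }w=v,\ i\in J,\\
\xi_{g(\pi'_e(a)),i}&\text{if }w=v,\ i\notin J,\\
1-\xi_{g(\pi_e(a)),i}&\text{if }w=u,\ i\notin J,\text{ and the row is not noisy},\\
\zeta_i&\text{if }w=u,\ i\notin J,\text{ and the row is noisy},\\
i\bmod 2&\text{otherwise}.
\end{cases}
\]
The column $A^-_\omega$ also has a one in the first case, and it has the complementary entry in all other cases. Let $P$ be the set packing polytope of $A$, with variables $x^+_\omega$ and $x^-_\omega$. For fixed $q$, it can be constructed in polynomial time.

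\begin{lemma}\label{lem:packyes}
Let $k=Ld+1$. For every labeling $\sigma$, all $x\in\Pk$ satisfy
\[
\sum_{\omega\colon\sigma\text{ satisfies the constraint of }\omega}(x^+_\omega+x^-_\omega)\le\frac q{q-1}.
\]
\end{lemma}

\begin{proof}
Fix a color $\chi$ and give multiplier $\frac1k$ to the $2Ld$ rows $(w,i,\sigma(w),\chi)$. The resulting cut has non-negative coefficients and right-hand side $\lfloor 2Ld/k\rfloor=1$.

Consider a test whose constraint $e$ is satisfied and for which $g(\pi_e(\sigma(u)))\not\equiv\chi\pmod q$. We count the ones of either of its columns in the selected rows. The vertices other than $u$ and $v$ contribute $L(d-2)$. At each of the $2L-2$ positions outside $J$, exactly one of $u$ and $v$ contributes. At the positions in $J$, vertex $v$ contributes two and $u$ contributes one. The total is $Ld+1=k$, so both variables have coefficient one.

For each test with a satisfied constraint, this applies to $q-1$ colors. Adding the $q$ cuts proves the claim. \qed
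\end{proof}

For the converse we use the Littlewood-Offord inequality of Erd\H{o}s \cite{Erdos}. Suppose that an affine function of independent uniform bits has at least $m$ coefficients of absolute value at least $\theta>0$. Then it lies in any given half-open interval of length $\theta$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le1/\sqrt m$.

Given a distribution $p$ on $E$, draw a random test by choosing $e$ according to $p$ and the other components uniformly and independently. Let $x^p$ assign the probability of $\omega$ to both variables of $\omega$. Note that $\one^Tx^p=2$.

\begin{lemma}\label{lem:packno}
If $\val(p)\le\delta$, then $(1+5/q)^{-1}x^p\in P'$.
\end{lemma}

\begin{proof}
Fix $\lambda\ge0$. Let $\Lambda=\lambda^T\one$, and let $\Lambda_{w,i}$ be the total weight that $\lambda$ puts on the rows of vertex $w$ at position $i$. For a random test, set
\[
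X=\lambda^TA^+_\omega,\qquad Y=\lambda^TA^-_\omega,\qquad D=\Lambda_{v,2j-1}+\Lambda_{v,2j}.
\]
Then $0\le X,Y\le\Lambda$ and $X+Y=\Lambda+D$. By \eqref{eq:closure}, we have to prove
\begin{equation}\label{eq:goal}
\mathbb{E}\bigl[\lfloor X\rfloor+\lfloor Y\rfloor\bigr]\le(1+5/q)\lfloor\Lambda\rfloor.
\end{equation}
Since $\mathbb{E}[D]\le\Lambda/L$, the left-hand side is at most $(1+1/q)\Lambda$. If $\Lambda\ge q$, this is at most $(1+1/q)^2\lfloor\Lambda\rfloor$, which suffices.

So let $\Lambda<q$, and call a test \emph{bad} if $\lfloor X\rfloor+\lfloor Y\rfloor>\lfloor\Lambda\rfloor$. As $\lfloor X\rfloor+\lfloor Y\rfloor\le2\lfloor\Lambda\rfloor$ always holds, it is enough to show that a test is bad with probability at most $5/q$. A bad test has $\lfloor X\rfloor+\lfloor Y\rfloor>\Lambda=X+Y-D$, and therefore
\begin{equation}\label{eq:window}
X\in\{0,1,\dots,q-1\}+[0,D).
\end{equation}

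\emph{The coefficients of $X$.} Fix $e$, $g$, and a position $i$. For $s\in[R]$, let $\mu(s)$ be the weight of the rows $(u,i,a,\chi)$ with $g(\pi_e(a))=s$, and let $\nu(s)$ be the weight of the noisy ones among them. Let $\mu'(s)$ be the weight of the rows $(v,i,a,\chi)$ with $g(\pi'_e(a))=s$. For any fixed $j$, the number $X$ is an affine function of the bits in $\xi$ and $\zeta$. If $i\notin J$, the coefficients of $\xi_{s,i}$ and $\zeta_i$ are
\[
\mu'(s)-\mu(s)+\nu(s)\qquad\text{and}\qquad\nu:=\sum_s\nu(s).
\]
Call $i$ \emph{quiet} for $(e,g)$ if all of these $R+1$ numbers have absolute value less than $\kappa\Lambda_{v,i}$. This notion does not depend on $j$.

If $i$ is quiet, then $\Lambda_{v,i}>0$ and
\[
|\Lambda_{u,i}-\Lambda_{v,i}|\le\sum_s|\mu(s)-\mu'(s)|\le(R+1)\kappa\Lambda_{v,i}=\frac\tau4\Lambda_{v,i}.
\]
In particular, $\Lambda_{u,i}\ge\Lambda_{v,i}/2>0$. After normalizing, we get
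\begin{equation}\label{eq:quiet}
\left|\frac{\mu(s)}{\Lambda_{u,i}}-\frac{\mu'(s)}{\Lambda_{v,i}}\right|\le\frac\tau2\quad\text{for all }s,
\qquad\text{and}\qquad\frac\nu{\Lambda_{u,i}}\le2\kappa\le\frac1{2q}.
\end{equation}

\emph{Quiet positions are rare.} Fix $i$. Let every vertex $w$ independently choose a label $\sigma(w)=a$ with probability proportional to $\sum_\chi\lambda_{(w,i,a,\chi)}$, or arbitrarily if $\Lambda_{w,i}=0$. Let $\alpha_e$ be the probability that $\sigma$ satisfies $e$. Then $\sum_ep(e)\alpha_e\le\delta$.

Now fix $e$. If $\Lambda_{u,i}=0$ or $\Lambda_{v,i}=0$, then $i$ is never quiet. Otherwise, let $\psi$ and $\psi'$ be the distributions of $\pi_e(\sigma(u))$ and $\pi'_e(\sigma(v))$, so that $\alpha_e=\sum_{\gamma}\psi(\gamma)\psi'(\gamma)$. We bound the probability over $g$ that $i$ is quiet.

First suppose that $\psi(\gamma)\ge\tau$ for some $\gamma\in\Gamma$. Then $\psi'(\gamma)\le\alpha_e/\tau$. By pairwise independence, $\mu'(g(\gamma))/\Lambda_{v,i}$ has expectation at most $\alpha_e/\tau+1/R$. If $i$ is quiet, this quantity is at least $\tau/2$ by \eqref{eq:quiet}. By Markov's inequality, that happens with probability at most $2\alpha_e/\tau^2+2/(R\tau)$.

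Next suppose that $\psi(\gamma)<\tau$ for all $\gamma$. Write $\nu/\Lambda_{u,i}=\sum_\gamma Z_\gamma$, where $Z_\gamma$ is the contribution of the rows with $\pi_e(a)=\gamma$. The variable $Z_\gamma$ depends only on $g(\gamma)$, lies in $[0,\tau]$, and has mean $\psi(\gamma)/q$, because $q$ divides $R$. Thus the sum has mean $1/q$ and variance at most $\tau/q$. By \eqref{eq:quiet} and Chebyshev's inequality, $i$ is quiet with probability at most $4q\tau$.

Averaging over $e$, we see that each position is quiet with probability at most
\[
\frac{2\delta}{\tau^2}+\frac2{R\tau}+4q\tau=\frac1{q^2}.
\]
Hence more than $h$ positions are quiet with probability at most $2L/(q^2h)=2/q$.

\emph{Anti-concentration.} Given $e$, let $M$ be the $2h$-th largest of the numbers $\Lambda_{v,1},\dots,\Lambda_{v,2L}$. Fewer than $2h$ of them exceed $M$, so $D>2M$ has probability at most $2h/L=2/q$.

Fix $e$, $g$, and $j$ such that $D\le2M$ and at most $h$ positions are quiet. If $M=0$, then \eqref{eq:window} is impossible. Otherwise, at least $h-2$ positions $i\notin J$ have $\Lambda_{v,i}\ge M$ and are not quiet. Each of them provides a bit whose coefficient in $X$ has absolute value at least $\kappa M$. The set in \eqref{eq:window} is covered by $2q/\kappa$ half-open intervals of length $\kappa M$. By the Littlewood-Offord inequality, the test is bad with conditional probability at most
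\[
\frac{2q}{\kappa\sqrt{h-2}}=\frac1q.
\]
The three error probabilities add up to $5/q$, which proves \eqref{eq:goal}. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:pack}]
Choose $q$ so large that
\begin{equation}\label{eq:qpack}
\rho\,\frac q{q-1}<\frac2{1+5/q}.
\end{equation}
Let $k=Ld+1$, and let $K$ be $P'$ or $\Pk$. If the agreement system is satisfiable, then $\max_K\one^Tx\le q/(q-1)$ by Lemma \ref{lem:packyes}. If $\val(p)\le\delta$ for some $p$, then $\max_K\one^Tx\ge2/(1+5/q)$ by Lemma \ref{lem:packno}. An approximation within $\rho$ distinguishes the two cases.

For (a), take $r$ from Lemma \ref{lem:game}(b). Given a formula $\varphi$, use $G(\ell,r)$ with only the constraints in the support of $p_\varphi$. This system is satisfiable if $\varphi$ is, and $\val(p_\varphi)\le\delta$ if $\varphi\in\Phi_\ell$.

For (b), use the systems of Lemma \ref{lem:gapeth}. The constant $L$ depends only on $\rho$, and not on the number of labels. Hence $k=\Theta(d)$, and an algorithm as in (b) would contradict that lemma. \qed
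\end{proof}

The integer programs in part (a) are trivial. Indeed, every column contains all rows at some position. Every column also contains some row at each position, because each constraint can be satisfied on its own. So any two columns intersect, and $P_I=\{x\ge0\colon\one^Tx\le1\}$.

\subsection{Set covering}

Bienstock and Zuckerberg \cite{BZ} observed that valid inequalities with small right-hand sides nearly imply all cuts of fixed rank. We need a version of their argument with sharp constants. Minima of vectors are taken coordinatewise.

\begin{lemma}\label{lem:scale}
Let $P$ be a set covering polytope and let $q\ge1$ be an integer. Suppose that $\bar x\ge0$ satisfies every inequality $\alpha^Tx\ge\beta$ with $\alpha\in\mathbb{Z}^n_+$ and $\beta\in[q]$ that is valid for $P_I$. Then $x^t:=\min\{\one,(1+t/q)\bar x\}$ lies in $P^{(t)}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
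If a polytope is upward closed in $[0,1]^n$, then a linear function attains its minimum at a point where all variables with negative coefficient equal one. Thus every cut is the sum of upper bounds and a cut with non-negative coefficients, and the closure is again upward closed. It therefore suffices to check cuts with non-negative coefficients.

We use induction on $t$. The case $t=0$ holds because $A\bar x\ge\one$ and $A$ is a 0/1 matrix. For $t\ge1$, let $\alpha\in\mathbb{Z}^n_+$ and $\beta\in\mathbb{Z}$ be such that $\alpha^Tx>\beta-1$ on $P^{(t-1)}$. We must show $\alpha^Tx^t\ge\beta$.

Let $J=\{j\colon x^t_j=1\}$. Obtain $\bar\alpha$ from $\alpha$ by setting the entries in $J$ to zero, and let $\bar\beta=\beta-\alpha(J)$. The goal becomes $\bar\alpha^Tx^t\ge\bar\beta$. On $P^{(t-1)}$ we have $\bar\alpha^Tx>\bar\beta-1$. So $\bar\alpha^Tx\ge\bar\beta$ is valid for $P_I$, and $\bar\alpha^T\bar x\ge\min\{\bar\beta,q\}$. If $\bar\beta\le q$, we are done. Otherwise, since no coordinate outside $J$ is truncated,
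\[
\bar\alpha^Tx^t=\bar\alpha^Tx^{t-1}+\tfrac1q\,\bar\alpha^T\bar x>(\bar\beta-1)+1=\bar\beta.
\]
This completes the induction. \qed
\end{proof}

We now build a set covering polytope from $G(\ell,r)$. It has a variable for every $u\in U$ and for every pair $(v,\gamma)\in V\times\Gamma$. Each row contains all but at most $t$ elements of $U$. In exchange for omitting $u$, it contains all projections of one label of $u$. Each round of cuts restores one omitted element and raises the right-hand side by one. The result is a strong inequality only if the labels in use have few distinct projections.

For $a\in\Sigma_u$, let $S(u,a)$ be the set of pairs $(v,\pi_e(a))$, where $e=(u,v)$ ranges over the constraints at $u$. Let $P$ be defined by $0\le x\le\one$ and the rows
\begin{equation}\label{eq:rows}
x(U\setminus F)+x\Bigl(\,\bigcup_{u\in F}S(u,a_u)\Bigr)\ge1
\end{equation}
for all $F\subseteq U$ with $|F|\le t$ and all choices of labels $a_u\in\Sigma_u$, $u\in F$. For fixed $r$ and $t$, there are polynomially many rows. For $B\subseteq U$, define the objective
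\[
c_B^Tx=x(B)+(t+1)\,x(U\setminus B)+(t+1)2^{-r}\,x(V\times\Gamma).
\]

\begin{lemma}\label{lem:coveryes}
For every $z$ and every $B\subseteq U_z$, the inequality $c_B^Tx\ge t+1$ is valid for $P^{(t)}$.
\end{lemma}

\begin{proof}
Since $c_B\ge c_{U_z}$, we may assume $B=U_z$. Let $\sigma$ satisfy all constraints at $U_z$, and put $S=(U\setminus U_z)\cup\{(v,\sigma(v))\colon v\in V\}$. We claim that, for $i=0,\dots,t$ and all $F\subseteq U_z$ with $|F|\le t-i$, the inequality
\begin{equation}\label{eq:induct}
x(U_z\setminus F)+(i+1)\,x(S)\ge i+1
\end{equation}
is valid for $P^{(i)}$. For $i=0$, this follows from \eqref{eq:rows} with $a_u=\sigma(u)$.

Let $i\ge1$ and $x\in P^{(i-1)}$. By induction, $x(U_z\setminus F)+i\,x(S)\ge i$. If $x(S)>0$, the left-hand side of \eqref{eq:induct} exceeds $i$. If $x(S)=0$, then $x_u>0$ for some $u\in U_z\setminus F$. The induction hypothesis for $F\cup\{u\}$ then gives $x(U_z\setminus F)\ge i+x_u>i$. So the minimum of the left-hand side over the polytope $P^{(i-1)}$ exceeds $i$, and \eqref{eq:induct} is a cut for $P^{(i-1)}$.

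Finally, take $i=t$ and $F=\emptyset$, and average \eqref{eq:induct} over the random labeling of Lemma \ref{lem:game}(a). \qed
\end{proof}

\begin{lemma}\label{lem:coverno}
Let $q\ge\max\{t,2\}$ be an integer, and suppose that $\val(p_\varphi)\le q^{-4}$. Define
\[
\bar x_u=\frac q{q-1}\,p_\varphi(u),\qquad\bar x_{(v,\gamma)}=\frac1q\,p_\varphi(v).
\]
Then $x^\varphi:=(1+t/q)\bar x$ lies in $P^{(t)}$.
\end{lemma}

\begin{proof}
Write $p=p_\varphi$. All constraints at a single $u$ can be satisfied together, so $p(u)\le q^{-4}$. It follows that $x^\varphi\le\one$, and we only have to verify the hypothesis of Lemma \ref{lem:scale}.

Let $\alpha^Tx\ge\beta$ be valid for $P_I$, with $\alpha\ge0$ integer and $\beta\in[q]$. Put $\Gamma_v=\{\gamma\colon\alpha_{(v,\gamma)}>0\}$. If $\sum_vp(v)|\Gamma_v|\ge q^2$, then $\alpha^T\bar x\ge q\ge\beta$. So assume that this sum is less than $q^2$.

Let $U_0=\{u\in U\colon\alpha_u<\beta\}$. For $u\in U_0$, consider the 0/1 vector with ones exactly at $u$ and at the variables with coefficient zero. It violates $\alpha^Tx\ge\beta$, so it violates a row \eqref{eq:rows}. This row omits $u$ and lies in the support of $\alpha$. Hence $u$ has a label $a_u$ such that $S(u,a_u)$ lies in the support of $\alpha$.

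Give each $u\in U_0$ this label, give each $v$ with $\Gamma_v\ne\emptyset$ a uniform label from $\Gamma_v$, and label the other vertices arbitrarily. A constraint $e=(u,v)$ with $u\in U_0$ is then satisfied with probability $1/|\Gamma_v|$. Summing over these constraints, the Cauchy-Schwarz inequality yields
\[
p(U_0)^2\le\Bigl(\sum_e\frac{p(e)}{|\Gamma_v|}\Bigr)\Bigl(\sum_ep(e)|\Gamma_v|\Bigr)\le q^{-4}\cdot q^2.
\]
Thus $p(U_0)\le1/q$, and $\alpha^T\bar x\ge\beta\,\bar x(U\setminus U_0)\ge\beta$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:cover}]
Let $P$ be any set covering polytope. If $\alpha^Tx\ge1$ with $\alpha\in\mathbb{Z}^n_+$ is valid for $P_I$, then the support of $\alpha$ contains a row. So every $\bar x\in P$ satisfies the hypothesis of Lemma \ref{lem:scale} with $q=1$. Hence $\min\{\one,(t+1)\bar x\}\in P^{(t)}$, which proves the first claim.

For the second, use the polytope given by \eqref{eq:rows}, with $r$ from Lemma \ref{lem:game}(b) for $\delta=q^{-4}$. For $\varphi\in\Phi_\ell$ and $B\subseteq U$, the point of Lemma \ref{lem:coverno} has
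\begin{equation}\label{eq:cost}
c_B^Tx^\varphi=\theta_0+\theta_1\bigl(1-p_\varphi(B)\bigr),
\end{equation}
where
\[
\theta_0=\Bigl(1+\frac tq\Bigr)\Bigl(\frac q{q-1}+\frac{t+1}q\Bigr),\qquad
\theta_1=\Bigl(1+\frac tq\Bigr)\frac{tq}{q-1}.
\]
Since $\theta_0\to1$ as $q\to\infty$, we can fix $q$ with $\rho\theta_0<t+1$.

Given a formula $\varphi$, let $B=\{u\colon p_\varphi(u)>0\}$. If $z$ satisfies $\varphi$, then $B\subseteq U_z$, and the minimum of $c_B^Tx$ over $P^{(t)}$ is at least $t+1$ by Lemma \ref{lem:coveryes}. If $\varphi\in\Phi_\ell$, it is at most $\theta_0$. An approximation within $\rho$ distinguishes the two cases. \qed
\end{proof}

Note that $2^rc_B$ is an integer vector whose entries are bounded by a constant, so the hardness does not rely on large weights.

\section{Lower bounds for extended formulations}

The linear extension complexity of a convex set $Q$ is the least $s$ such that $Q$ is an affine image of an affine slice of $\mathbb{R}^s_+$. For the semidefinite version, one uses the cone of positive semidefinite $s\times s$ matrices. A matrix has non-negative rank (psd rank) at most $s$ if its entries are the inner products of elements of the respective cone, one for each row and one for each column. Both ranks are subadditive, and the psd rank is at most the non-negative rank.

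We use two known facts. First, if $Q$ has extension complexity $s$, then any matrix of slacks of points of $Q$ in inequalities valid for $Q$ has the corresponding rank at most $s+1$ \cite{BFPS,GPT}. Second, for fixed $c\in(\frac9{10},1)$, the matrix
\[
\bigl(c-\varphi(z)\bigr)_{\varphi\in\Phi_\ell,\ z\in\{0,1\}^\ell}
\]
has non-negative rank $2^{\ell^{\Omega(1)}}$ and psd rank $\ell^{\Omega(\log\ell/\log\log\ell)}$. The former bound is the theorem of Kothari, Meka, and Raghavendra \cite[Theorem 1.2]{KMR}, applied to the instances of \cite{Grigoriev,Schoenebeck}. The latter is due to Lee, Raghavendra, and Steurer \cite[Theorem 1.5 and Proposition 1.13]{LRS}.

\begin{proof}[of Theorem \ref{thm:xc}]
Choose $q$ and $r$ as in the proof of Theorem \ref{thm:pack}(a) or Theorem \ref{thm:cover}, and build $P$ from the whole system $G(\ell,r)$. Its size $N$ is polynomial in $\ell$. Let $Q$ be a $\rho$-relaxation of the closure, with extension complexity $s$.

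In the packing case, $Q$ contains $(1+5/q)^{-1}x^{p_\varphi}$ for every $\varphi\in\Phi_\ell$. By Lemmas \ref{lem:game}(a) and \ref{lem:packyes}, the variables of the tests with $u\in U_z$ sum to at most $\rho q/(q-1)$ on $Q$. The slack is
\[
\frac{\rho q}{q-1}-\frac{2\varphi(z)^r}{1+5/q}.
\]
In the covering case, $Q$ contains $x^\varphi$ and satisfies $c_{U_z}^Tx\ge(t+1)/\rho$. By \eqref{eq:cost}, the slack is
\[
\theta_0-\frac{t+1}\rho+\theta_1\bigl(1-\varphi(z)^r\bigr).
\]
By \eqref{eq:qpack} and $\rho\theta_0<t+1$, both expressions are positive multiples of $\theta-\varphi(z)^r$, for a constant $\theta<1$. As slacks are non-negative, $\theta>0$.

Let $n_z(u)$ be the number of clauses in the tuple $u$ that $z$ violates. Then
\[
\sum_{u\in U}p_\varphi(u)\max\{n_z(u)-1,0\}=r\bigl(1-\varphi(z)\bigr)-1+\varphi(z)^r,
\]
and this matrix has non-negative rank at most $|U|$. Adding it to $\theta-\varphi(z)^r$ gives $r(c-\varphi(z))$, where $c=1-(1-\theta)/r\in(\frac9{10},1)$. So the matrix $(c-\varphi(z))$ has non-negative rank, respectively psd rank, at most $s+1+|U|$. Since $|U|$ is polynomial in $\ell$, the bounds on $s$ follow. \qed
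\end{proof}

\section{Limits of the approximation scheme for fixed $k$}

Here we reduce from gap exact cover. The input is a list $\mathcal S$ of subsets of a set $\Omega$ and an integer $d\ge1$. In a yes-instance, $d$ members of $\mathcal S$ cover every element exactly once. In a no-instance, every cover has at least $Cd$ members. For every constant $C>1$, distinguishing the two is NP-hard \cite{BGLR,ABSS}, and under Gap-ETH it cannot be done in time $f(d)N^{o(d)}$ \cite[Corollary 4]{Manurangsi}.

The idea is the one that Arora et al.\ \cite{ABSS} used for the nearest codeword problem. If a combination of sets is non-zero modulo $k$ at every element, then these sets form a cover.

\begin{proof}[of Theorem \ref{thm:fixed}]
Take $C=2k$. We may assume $d\ge k$, since smaller $d$ can be handled by enumeration. To obtain polytopes, we bound every variable between $-1$ and $1$ and multiply these inequalities by $k$. Using them in a (mod $k$)-cut merely adds integer multiples of the bounds to another cut, so we can ignore them below.

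(a) Choose $b_0\in[k]$ with $d+b_0\equiv-1\pmod k$, and let $\varepsilon=(k-1)/(4d)$. With variables $x\in\mathbb{R}^\Omega$ and $w,y\in\mathbb{R}$, maximize $ky$ subject to
\[
x(S)+w+ky\le1\quad(S\in\mathcal S),\qquad-x(\Omega)-dw+kb_0y\le b_0.
\]
In a yes-instance, give multiplier $\frac1k$ to the last row and to the rows of an exact cover. The cut is $(d+b_0)y\le(d+b_0-k+1)/k$. Since $d+b_0\le2d$, it implies $ky\le1-2\varepsilon$.

In a no-instance, consider the point of $P$ with $x=0$, $w=0$, and $ky=1-\varepsilon$. Take a cut with multipliers $\mu_S/k$ and $\mu_0/k$, and let $T=\sum_S\mu_S+b_0\mu_0$. At our point, the cut reads $(1-\varepsilon)T/k\le\lfloor T/k\rfloor$. If $\mu_0=0$, then $k$ divides $T$, because the coefficient of $w$ is an integer. If $\mu_0\ne0$, then the sets with $\mu_S>0$ cover $\Omega$, because the coefficients of $x$ are integers. This gives $T\ge4d$ and $\varepsilon T\ge k-1$. In both cases the cut is satisfied.

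As $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, an approximation within $1+\varepsilon$ distinguishes the two kinds of instances. Since $1/\varepsilon=\Theta(d)$, the claim follows.

(b) Maximize $y$ subject to
\[
x(S)-ky\le0\quad(S\in\mathcal S),\qquad-x(\Omega)+k(d+1)y\le1.
\]
The origin is feasible. In a yes-instance, the same multipliers as before give $y\le0$, so the optimal value is zero.

In a no-instance, consider the point of $P$ with $x=0$ and $y=1/(k(d+1))$. At this point, every cut reads $(\mu_0(d+1)-\sum_S\mu_S)\,y\le0$. This is clear for $\mu_0=0$. Otherwise, the sets with $\mu_S>0$ form a cover, and $\sum_S\mu_S\ge2kd\ge\mu_0(d+1)$. So the optimal value is positive. \qed
\end{proof}

\section{Conclusion}

For set packing and set covering, a bound that is almost as strong as the Gomory-Chv\'atal bound can be computed in polynomial time. Estimating that bound itself, with a constant guarantee better than that of linear programming, is NP-hard. Restricting the denominator as in \cite{BS} removes the difficulty, and under Gap-ETH the exponent of that scheme is optimal up to a constant factor in each of $k$ and $1/\varepsilon$.

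We have not determined the thresholds for higher closures of set packing polytopes. Moreover, Theorem \ref{thm:fixed}(a) uses negative coefficients. It does not decide whether the $\{0,\frac12\}$-closure of a set packing polytope can be approximated within $1+\varepsilon$ in time $f(\varepsilon)N^{O(1)}$.

\begin{thebibliography}{99}

\bibitem{ABSS} Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci. 54 (1997)

\bibitem{BalasNg} Balas, E., Ng, S.M.: On the set covering polytope: I. All the facets with coefficients in $\{0,1,2\}$. Math. Program. 43 (1989)

\bibitem{BGLR} Bellare, M., Goldwasser, S., Lund, C., Russell, A.: Efficient probabilistically checkable proofs and applications to approximation. In: STOC (1993)

\bibitem{BZ} Bienstock, D., Zuckerberg, M.: Approximate fixed-rank closures of covering problems. Math. Program. 105 (2006)

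\bibitem{Bodur} Bodur, M., Del Pia, A., Dey, S.S., Molinaro, M., Pokutta, S.: Aggregation-based cutting-planes for packing and covering integer programs. Math. Program. 171 (2018)

\bibitem{BS} Brandl, L., Schulz, A.S.: Primal separation and approximation for the $\{0,1/2\}$-closure. arXiv:2311.03909 (2023)

\bibitem{BFPS} Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40 (2015)

\bibitem{BruggerSchulz} Brugger, M., Schulz, A.S.: On the complexity of recognizing integrality and total dual integrality of the $\{0,1/2\}$-closure. Oper. Res. Lett. 50 (2022)

\bibitem{CF} Caprara, A., Fischetti, M.: $\{0,1/2\}$-Chv\'atal-Gomory cuts. Math. Program. 74 (1996)

\bibitem{CFL} Caprara, A., Fischetti, M., Letchford, A.N.: On the separation of maximally violated mod-$k$ cuts. Math. Program. 87 (2000)

\bibitem{RedBlue} Carr, R.D., Doddi, S., Konjevod, G., Marathe, M.: On the red-blue set cover problem. In: SODA (2000)

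\bibitem{Chvatal} Chv\'atal, V.: Edmonds polytopes and a hierarchy of combinatorial problems. Discrete Math. 4 (1973)

\bibitem{CLL} Cornu\'ejols, G., Lee, D., Li, Y.: On the rational polytopes with Chv\'atal rank 1. Math. Program. 179 (2020)

\bibitem{Eisenbrand} Eisenbrand, F.: On the membership problem for the elementary closure of a polyhedron. Combinatorica 19 (1999)

\bibitem{EFRW} Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J.: Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222 (2026)

\bibitem{Erdos} Erd\H{o}s, P.: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945)

\bibitem{FK} Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. 57 (1998)

\bibitem{FGKP} Feldman, V., Gopalan, P., Khot, S., Ponnuswami, A.K.: On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput. 39 (2009)

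\bibitem{FGRW} Feldman, V., Guruswami, V., Raghavendra, P., Wu, Y.: Agnostic learning of monomials by halfspaces is hard. SIAM J. Comput. 41 (2012)

\bibitem{FHW} Fiorini, S., Huynh, T., Weltge, S.: Strengthening convex relaxations of 0/1-sets using Boolean formulas. Math. Program. 190 (2021)

\bibitem{Gomory} Gomory, R.E.: Outline of an algorithm for integer solutions to linear programs. Bull. Amer. Math. Soc. 64 (1958)

\bibitem{GPT} Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)

\bibitem{Grigoriev} Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. 259 (2001)

\bibitem{GR} Guruswami, V., Raghavendra, P.: Hardness of learning halfspaces with noise. SIAM J. Comput. 39 (2009)

\bibitem{Hastad} H\aa stad, J.: Some optimal inapproximability results. J. ACM 48 (2001)

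\bibitem{KMR} Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: STOC (2017). arXiv:1610.02704

\bibitem{LRS} Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015). arXiv:1411.6317

\bibitem{LPS} Letchford, A.N., Pokutta, S., Schulz, A.S.: On the membership problem for the $\{0,1/2\}$-closure. Oper. Res. Lett. 39 (2011)

\bibitem{Manurangsi} Manurangsi, P.: Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In: SODA (2020). arXiv:1910.11850

\bibitem{Mastrolilli} Mastrolilli, M.: High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy, and Chv\'atal-Gomory cuts. SIAM J. Optim. 30 (2020)

\bibitem{Raz} Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27 (1998)

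\bibitem{Schoenebeck} Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: FOCS (2008)

\bibitem{Sinha} Sinha, M.: Lower bounds for approximating the matching polytope. In: SODA (2018)

\end{thebibliography}
\end{document}
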